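\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}_0}
\newcommand{\cO}{\mathcal{O}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Type-II error for normality testing\\ in high dimension with kernel methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel test of normality in a separable Hilbert space is proposed, with finite-sample level even when the mean and covariance are unknown. For bounded data and known parameters, Kellner and Celisse stated an exponential bound on the Type-II error. In their setting the error of the new test is zero beyond a sharp sample size. With unknown parameters and a regular compactly supported density in dimension $d$, it equals $\{\Lambda(\pi e/\log n)^{d/2}\}^n e^{o(n)}$, where $\Lambda$ solves an inscribed ellipsoid problem. No test does better, even one designed for the alternative. Without any boundedness or moment assumption, the same test obeys a dimension-free finite-sample bound with optimal exponent.
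\end{abstract}

\section{Introduction}

Many kernel methods treat the embedded data as Gaussian elements of a Reproducing Kernel Hilbert Space (RKHS), and this hypothesis calls for a test. Kellner and Celisse \cite{KC14} proposed the Laplace-MMD (L-MMD) test for that purpose. Their main theorem bounds its Type-II error by an exponential in the sample size $n$, provided that the data are bounded and that the null mean and covariance are known. They left the case of estimated parameters open.

Tests with estimated parameters were later studied in \cite{KC19,MN,HJ}. However their level is only asymptotic. The Type-II bound of \cite[Theorem 5.1]{KC19} also needs moments of the data and independence between the statistic and its critical value, and it comes with no lower bound. Optimal error exponents go back to Hoeffding \cite{Hoe} for finite alphabets; see \cite{CO} for hypotheses defined by moment conditions. The closest result is due to Zhu, Chen, Chen and Yang \cite{Zhu}, who proved that Maximum Mean Discrepancy (MMD) tests attain the optimal exponent, a Kullback--Leibler divergence. However their theorem is asymptotic, and it concerns a single null distribution on a locally compact space, which excludes infinite dimension. Moreover the divergence is infinite for bounded non-atomic data, so that an exponent does not give the size of the error in the setting of \cite{KC14}.

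The present paper gives one test, with finite-sample level for known or unknown parameters, that improves the theorem of \cite{KC14} in two directions. For bounded data we replace the exponential bound by a zero or superexponential error, with matching lower bounds (Theorem~\ref{th.bounded}). For arbitrary data we prove a finite-sample bound with the optimal exponent; against smooth alternatives the second-order term of the error also has the optimal order (Theorem~\ref{th.general}). Section~\ref{sec.tests} sets the framework and shows that L-MMD itself must be modified, because its error is only polynomially small when the number of Monte-Carlo samples is fixed. The new procedure is defined in Section~\ref{sec.new} and analysed in Section~\ref{sec.theory}. Section~\ref{sec.examples} works out examples, and the longer proofs are in Appendix~\ref{app}.

\section{High-dimensional goodness-of-fit tests}\label{sec.tests}

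\subsection{Statistical test framework}

We observe independent variables $Y_1,\dots,Y_n$ with law $P$ on a separable real Hilbert space $\cH$. Throughout, $n\ge6$. Write $Qf=\int f\,dQ$ and
\[
\hat P=\frac1n\sum_i\delta_{Y_i},\qquad \hat m=\frac1n\sum_iY_i,\qquad \hat\Sigma=\frac1n\sum_i(Y_i-\hat m)^{\otimes2}.
\]
We consider two null hypotheses $H_0:P\in\cP$.
\begin{itemize}
\item \emph{Known parameters:} $\cP=\{P_0\}$ with $P_0=\cN(0,\Sigma)$. The largest eigenvalue of $\Sigma$ is $\lambda>0$, with unit eigenvector $u$.
\item \emph{Unknown parameters:} $\cP$ consists of all Gaussian laws on $\cH$, degenerate or not.
\end{itemize}
A possibly randomized test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ under every $G\in\cP$. Our benchmark is $\beta_n^*(P)$, the infimum of the Type-II errors at $P$ over all tests of level $\alpha$. These tests may depend on $P$.

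The divergence $\KL QP$ equals $Q\log(dQ/dP)$ if $Q\ll P$, and $+\infty$ otherwise. We use its standard properties \cite{DE}. It is convex in $Q$, has weakly compact sublevel sets, and satisfies the chain rule and the inequality $\KL QP\ge Qf-\log Pe^f$ for bounded $f$. It is also the supremum of the divergences between the images of $Q$ and $P$ under the projections $\pi_p$ onto the first $p$ vectors of an orthonormal basis.

\subsection{The Maximum Mean Discrepancy}

Let $\kappa(x,y)=\exp(-\|x-y\|^2/2)$. Denote its RKHS by $H(\kappa)$, the norm by $\|\cdot\|_\kappa$, and set $\phi(x)=\kappa(x,\cdot)$. Then $\|\phi(x)\|_\kappa=1$ and $\|\phi(x)-\phi(y)\|_\kappa\le\sqrt2$. The MMD \cite{Gre} is
\[
\Delta(Q,Q')=\sup_{\|f\|_\kappa\le1}(Qf-Q'f)=\|Q\phi-Q'\phi\|_\kappa ,
\]
and we put $\Delta(Q,\cP)=\inf_{G\in\cP}\Delta(Q,G)$. For laws on $\R^p$,
\begin{equation}\label{fourier}
\Delta(Q,Q')^2=\E\big|Qe^{i\ip w\cdot}-Q'e^{i\ip w\cdot}\big|^2,\qquad w\sim\cN(0,I_p).
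\end{equation}
Since $\Delta(Q,Q')^2=\int\kappa\,d(Q-Q')^{\otimes2}$ and $\kappa$ is bounded and continuous, $\Delta$ is continuous for weak convergence.

\subsection{The Laplace-MMD test and its limits}

For known parameters with $\lambda<1$, L-MMD uses the kernel $e^{\ip xy}$ and the statistic
\[
n\hat L^2=\frac1{n-1}\sum_{i\ne j}e^{\ip{Y_i}{Y_j}}-2\sum_ie^{\ip{\Sigma Y_i}{Y_i}/2}+nb^2,\qquad b^2=\det(I-\Sigma^2)^{-1/2}.
\]
It rejects when $n\hat L^2$ exceeds the $\ell$-th smallest of $B$ independent null copies, where $\ell=\lfloor B+2-\alpha(B+1)\rfloor$ is assumed to be at most $B$. When $\|Y\|\le M$ almost surely, \cite[Theorem 4.2]{KC14} bounds the Type-II error by an exponentially decreasing function of $n$, times a factor that tends to $1$ as $B\to\infty$. The next result shows that this factor cannot be bounded uniformly in $n$, and that boundedness of the data cannot be dropped.

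\begin{proposition}[Polynomial error of L-MMD]\label{prop.lmmd}
For a constant $C$ and all large $n$, the Type-II error of L-MMD is at least
\begin{enumerate}
\item[(i)] $n^{-CB}$, if $\|Y\|\le M$ almost surely;
\item[(ii)] $n^{-C}$ for every $B$, if $P$ is Gaussian and $\Var\ip Yu>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $U$ be the statistic computed from a null sample $Z_1,\dots,Z_n$. Note that $\E e^{\ip{\Sigma Z_1}{Z_1}/2}=b^2$.

(i) Put $t=\sqrt{3\log n}$, and choose $\rho$ with $\Prb(\|Z_1-\ip{Z_1}uu\|\le\rho)\ge1/2$. Require that $\ip{Z_i}u\in[t,t+1]$ and $\|Z_i-\ip{Z_i}uu\|\le\rho$ for $i=1,2$, and that $\sum_{i\ge3}e^{\ip{\Sigma Z_i}{Z_i}/2}\le2nb^2$. By independence and Markov's inequality this event has probability at least $n^{-C}$. On it,
\[
U\ge2e^{-\rho^2}n^2-n^{3/2+o(1)}-4nb^2,
\]
whereas $n\hat L^2\le n(e^{M^2}+b^2)$. The test therefore accepts if all $B$ null samples fall in this event.

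(ii) For a suitable $C_1$, we have $\max_{j\ge2}\|Y_j\|\le C_1\sqrt{\log n}$ with probability tending to $1$. Write $Y_1$ as $\ip{Y_1}u$ times a fixed vector, plus an independent remainder. This gives $C_2\ge C_1$ such that, for each fixed $s\ge1$, the event
\[
\ip{Y_1}u\ge s\sqrt{\log n},\qquad \|Y_1\|\le C_2s\sqrt{\log n}
\]
has probability at least $n^{-C(s)}$. On both events, $n\hat L^2\le n^{1+C_1C_2s}-2n^{\lambda s^2/2}+nb^2$, which is eventually below $-n^2$ if $s$ is large. Markov's inequality gives $\Prb(U<-n^2)\le2b^2/n$. Since $\ell\ge(1-\alpha)B$, it also shows that the critical value is below $-n^2$ with probability at most $2b^2/((1-\alpha)n)$. The critical value is independent of the data, so the claim follows.
\end{proof}

\section{New normality test in RKHS}\label{sec.new}

\subsection{Goal}

In the kernel setting, $\cH$ is the RKHS of a kernel $k$ and $Y_i=k(X_i,\cdot)$. We seek a test of level $\alpha$ whose Type-II error is close to $\beta_n^*(P)$. With unknown parameters, it should use only the Gram matrix $K=[\ip{Y_i}{Y_j}]_{i,j}$.

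\subsection{Test procedure}

\subsubsection{Algorithm}

The steps below are explained in the next three subsections.
\begin{enumerate}
\item \textbf{Input:} the sample, a level $\alpha$, a number $\eta\in(0,\alpha]$ and an integer $B\ge0$.
\item Compute the statistic $\hat\Delta$.
\item Compute $B$ Monte-Carlo copies of $\hat\Delta$. Let $R$ be the rank of $\hat\Delta$ among the $B+1$ values in decreasing order, with ties broken at random.
\item Compute the scores and the cells in each active dimension.
\item \textbf{Output:} reject $H_0$ if at least one of the following holds:
\begin{enumerate}
\item $R\le(\alpha-\eta)(B+1)$;
\item $\sqrt n\,\hat\Delta>c$, where $c=3+2\sqrt{\log(2/\eta)}$;
\item in some active dimension, a cell contains no score.
\end{enumerate}
\end{enumerate}
Rule (a) keeps the Type-I error close to $\alpha$. Rule (b) protects against unusually large Monte-Carlo copies. Rule (c) detects missing tails and holes in the support.

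\subsubsection{Test statistic}

Let $\hat G=P_0$ for known parameters and $\hat G=\cN(\hat m,\hat\Sigma)$ otherwise. We take $\hat\Delta=\Delta(\hat P,\hat G)$, the statistic of \cite{KC19}. By Proposition 4.2 there, if $\hat G=\cN(m,C)$ then
\[
\hat\Delta^2=\frac1{n^2}\sum_{i,j}\kappa(Y_i,Y_j)-\frac2n\sum_i\frac{e^{-\ip{(I+C)^{-1}(Y_i-m)}{Y_i-m}/2}}{\det(I+C)^{1/2}}+\frac1{\det(I+2C)^{1/2}}.
\]
Let $K_c=[\ip{Y_i-\hat m}{Y_j-\hat m}]_{i,j}$. For unknown parameters, $\det(I+t\hat\Sigma)=\det(I_n+tK_c/n)$, and the quadratic forms above are the diagonal entries of $K_c(I_n+K_c/n)^{-1}$. One evaluation thus takes $O(n^3)$ operations.

\subsubsection{Monte-Carlo calibration}

For known parameters, the copies are computed from independent samples of $P_0$. Otherwise we use random rotations, as in \cite{Lan}. Let $\cO$ be the group of orthogonal $n\times n$ matrices that fix $\one=(1,\dots,1)^\top$, and put $(OY)_i=\sum_jO_{ij}Y_j$. This action preserves $\hat m$ and $\hat\Sigma$. It also preserves $G^n$ for every Gaussian $G$, as one sees by comparing means and covariances. The copies are the values of $\hat\Delta$ at $O_1Y,\dots,O_BY$, where the $O_b$ are independent and uniform on $\cO$.

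\subsubsection{Scores and cells}

For unknown parameters, let $u_1,\dots,u_{n-1}$ be an orthonormal eigenbasis of $K_c$ on $\one^\perp$, ordered by nonincreasing eigenvalue and drawn uniformly among such bases. For simple eigenvalues this only randomizes the signs. The \emph{scores} in dimension $d$ are the standardized principal components
\[
Z_i=\sqrt n\,(u_{1,i},\dots,u_{d,i})\in\R^d,\qquad 1\le i\le n.
\]
For known parameters only $d=1$ is used, with $Z_i=\lambda^{-1/2}\ip{Y_i}u$.

Put $x_d=\log(8^dn/\eta)$. Call $d\ge1$ \emph{active} if $n\ge\max(900x_d^2,\,10^dx_d)$, and then define
\[
r_d=\sqrt{2\log\frac n{6^dx_d}}-\sqrt d>0 .
\]
The \emph{cells} are the cubes $z+[0,1)^d$, $z\in\mathbb Z^d$, that meet $r_d\Ball$, where $\Ball$ is the closed unit ball of $\R^d$. There are at most $n$ of them (Lemma~\ref{lem.cells}). Every fixed $d$ is active for large $n$, and $r_d^2\sim2\log n$.

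Rule (c) combines the ideas of the empty-cell test \cite{Dav} and of the studentized range test \cite{DHP}. Exact inference from data-dependent linear scores appears in \cite{LGK}.

\section{Theoretical assessment}\label{sec.theory}

\subsection{Type-I error}

\begin{proposition}[Type-I error]\label{prop.level}
For known or unknown parameters and every $P\in\cP$,
\[
\alpha-\eta-\frac1{B+1}\le\Prb(\text{reject }H_0)\le\alpha .
\]
\end{proposition}

\begin{proof}
The statistic and its copies are exchangeable. For rotations, this holds because $Y$ has the law of $O_0Y$ with $O_0$ uniform and independent, and $O_0,O_1O_0,\dots,O_BO_0$ are independent and uniform. So $R$ is uniform, and rule (a) has probability $\lfloor(\alpha-\eta)(B+1)\rfloor/(B+1)$. Rule (b) has probability at most $\eta/2$ by Lemma~\ref{lem.null}. Rule (c) has probability at most $\sum_{d\ge1}2\eta8^{-d}<\eta/2$ by Lemma~\ref{lem.cells}.
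\end{proof}

\subsection{Type-II error for bounded data}

From now on $P\notin\cP$, and $\beta_n(P)$ is the Type-II error of the new test. Proposition~\ref{prop.level} gives $\beta_n^*(P)\le\beta_n(P)$. In all limits $\alpha$ and $\eta$ are fixed, while $B$ is arbitrary and may depend on $n$. We need the following notation.
\begin{itemize}
\item When $d=1$ is active, $r_1>2$. For a bound $M$ on $\|Y\|$ we then set $v_n=4M^2/(r_1-1)^2$, so that $v_n\sim2M^2/\log n$.
\item We call $P$ \emph{regular of dimension $d\ge1$} if it lives on an affine subspace, identified isometrically with $\R^d$, where it has a bounded density $p$ of the following kind: $p$ vanishes outside a compact set $\Omega$ with nonempty interior, and is positive and continuous on that interior.
\item For such $P$, with $A$ ranging over positive definite matrices,
\[
\Lambda(P)=\sup\{p(a)\det A:\ a+A\Ball\subset\Omega\}\in(0,\infty).
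\]
\end{itemize}

\begin{theorem}[Type-II error, bounded data]\label{th.bounded}
Assume $\|Y\|\le M$ almost surely.
\begin{enumerate}
\item[(i)] Let the parameters be known. If $d=1$ is active and $\sqrt\lambda\,(r_1-1)\ge M$, then $\beta_n(P)=0$. For fixed $\delta\in(0,1)$ and large $M$, this holds whenever $\log n\ge(1+\delta)M^2/(2\lambda)$.

Conversely, let $P_M$ be $P_0$ conditioned on $\|Y\|\le M$. If $M\to\infty$ and $\log n\le(1-\delta)M^2/(2\lambda)$, then $\beta_n^*(P_M)\to1-\alpha$.

\item[(ii)] Let the parameters be unknown and dimension $1$ be active. If the orthogonal projection of $Y$ onto some $d$-dimensional subspace has a density bounded by $\rho$, then
\[
\beta_n(P)\le(en)^{d/2}\big\{\rho\,(2\pi e\,v_n)^{d/2}\big\}^{n-1}.
\]

\item[(iii)] Let the parameters be unknown and $P$ be regular of dimension $d$. Then both $\beta_n(P)$ and $\beta_n^*(P)$ equal
\[
\Big\{\Lambda(P)\Big(\frac{\pi e}{\log n}\Big)^{d/2}\Big\}^n e^{o(n)}.
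\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.bounded}. The three parts can be read as follows.
\begin{itemize}
\item Part (i) has the hypotheses of \cite[Theorem 4.2]{KC14}. The test does not use $M$, yet its error vanishes at essentially the first value of $\log n$ at which any test can detect all such alternatives.
\item Part (ii) allows an infinite-dimensional support. It gives an error of at most $\exp\{-\frac d2n\log\log n+O(n)\}$.
\item Part (iii) shows that this rate is exact for regular laws, and it identifies the term of order $n$. To that precision, knowing the alternative brings no gain.
\end{itemize}

\subsection{Type-II error for arbitrary data}

We now remove every assumption on $P$. Let
\begin{itemize}
\item $D(P)=\inf_{G\in\cP}\KL GP$;
\item $D_\epsilon(P)=\sup_{s\ge0}\inf_Q\{\KL QP+s(\Delta(Q,\cP)-\epsilon)\}$, where $Q$ ranges over all laws on $\cH$;
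\item $\sigma_P^2=\sup_{\|f\|_\kappa\le1}\Var_Pf\le1$ and $\epsilon_n=(c+1)/\sqrt n$.
\end{itemize}
Lemma~\ref{lem.closed} shows that $\Delta(P,\cP)>0$.

\begin{theorem}[Type-II error, arbitrary data]\label{th.general}
Let the parameters be known or unknown, and let $P\notin\cP$ be any law on $\cH$.
\begin{enumerate}
\item[(i)] For every $n\ge6$, $\beta_n(P)\le\exp\{-nD_{\epsilon_n}(P)\}$. In particular, if $t=\Delta(P,\cP)-\epsilon_n>0$, then
\begin{equation}\label{bernstein}
\beta_n(P)\le\exp\Big(-\frac{nt^2}{2\sigma_P^2+2\sqrt2\,t/3}\Big).
\end{equation}
\item[(ii)] $D_\epsilon(P)$ increases to $D(P)\in(0,\infty]$ as $\epsilon\downarrow0$, and
\[
\lim_{n\to\infty}-\frac1n\log\beta_n(P)=\lim_{n\to\infty}-\frac1n\log\beta_n^*(P)=D(P).
\]
\item[(iii)] Suppose that $\alpha<1/2$ and that $dP=e^{f-a}\,dG_0$ with $G_0\in\cP$, $f\in H(\kappa)$ and $a\in\R$. Then there are $C_1,C_2>0$ such that, for all large $n$,
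\[
-nD(P)+C_1\sqrt n\le\log\beta_n^*(P)\le\log\beta_n(P)\le-nD(P)+C_2\sqrt n .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.general}. Its upper bounds use rule (b) alone.
\begin{itemize}
\item Inequality \eqref{bernstein} has the shape of the bounds in \cite{KC14,KC19}. It has no prefactor and no unspecified remainder, and it does not involve $M$, $B$ or the dimension.
\item Part (ii) carries the optimality proved in \cite{Zhu} over to infinite dimension and to the whole Gaussian family. In infinite dimension this family has no $\sigma$-finite dominating measure.
\item Part (iii) shows that estimating the whole covariance operator does not change the order of the second term.
\end{itemize}

\section{Examples}\label{sec.examples}

The values below are computed from the theorems; no simulation is involved.

\subsection{Finite-dimensional case}

Let $P$ be uniform on a convex body $\Omega\subset\R^d$, with unknown parameters. Then $\Lambda(P)\,\mathrm{vol}(\Ball)$ is the fraction of $\Omega$ filled by its largest inscribed ellipsoid. For a cube, $\Lambda(P)=2^{-d}$ and
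\[
\beta_n(P)=\Big(\frac{\pi e}{4\log n}\Big)^{dn/2}e^{o(n)}.
\]

In \cite[Section 5.1]{KC14}, the known null on $\R^{25}$ has covariance $0.5\,\mathrm{diag}(j^{-2})$, and one alternative shifts its mean by $0.15\,(j^{-1})_j$. Here $D(P)=25\times0.15^2=0.5625$. The new test has error $e^{-0.5625n+o(n)}$, while that of L-MMD is at least $n^{-C}$ by Proposition~\ref{prop.lmmd}.

\subsection{Infinite-dimensional case}

The mixtures of \cite[Section 5.2.1]{KC14} extend to $\ell^2$. They are $P=w_1G_1+w_2G_2$, where both components have covariance $0.5\,\mathrm{diag}(j^{-2})$ and the means are $0$ and $1.5\,(j^{-1})_j$. The components are mutually singular by the Cameron--Martin theorem. Two Gaussian laws are either equivalent or singular \cite{Bog}. A Gaussian $G\ll P$ is therefore equivalent to one $G_i$ and singular to the other, and $\KL GP=\KL G{G_i}-\log w_i$. With unknown parameters we obtain
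\[
\beta_n(P)=\max(w_1,w_2)^n\,e^{o(n)}.
\]
To exponential order, this is the probability that the whole sample comes from one component.

\section{Conclusion}

A single kernel test of normality, valid at finite sample size with unknown parameters, matches the best test for a given alternative up to a factor $e^{o(n)}$. This holds whenever $D(P)$ is finite, and also for regular bounded data, where the error is superexponential.

Two questions remain open. For bounded data with infinite-dimensional support, we have upper bounds but no exact superexponential rate. Also, the constants in rule (c) were chosen to keep the proof short: for $\eta=0.01$ the rule only becomes active near $n=3.4\times10^5$. The null law of the scores is free of parameters, so calibration by simulation may make the rule useful for smaller samples.

\appendix

\section{Proofs of Theorems \ref{th.bounded} and \ref{th.general}}\label{app}

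\subsection{Main proof for bounded data}\label{app.bounded}

\begin{enumerate}
\item \textbf{Use the outermost cell}

If the test accepts and $d=1$ is active, the cell containing $r_1$ is occupied. So some one-dimensional score exceeds $r_1-1$. For known parameters all scores are at most $M/\sqrt\lambda$. Since $r_1^2\sim2\log n$, this proves the first half of (i).

For the converse, Lemma~\ref{lem.change} with $h=\one_{\{\|y\|\le M\}}$ and $t=0$ gives
\[
\beta_n^*(P_M)\ge1-\alpha-nP_0(\|Y\|>M).
\]
The last term tends to $0$, because $P_0e^{s\|\cdot\|^2}=\det(I-2s\Sigma)^{-1/2}$ is finite for every $s<1/(2\lambda)$. The test that rejects at random shows that $\beta_n^*\le1-\alpha$. This proves (i).

For unknown parameters, let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat\Sigma$. By the singular value decomposition, there are orthonormal eigenvectors $\hat e_j$ of $\hat\Sigma$ with
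\begin{equation}\label{svd}
\sqrt n\,u_{j,i}=\hat\lambda_j^{-1/2}\ip{Y_i-\hat m}{\hat e_j}\qquad\text{whenever }\hat\lambda_j>0 .
\end{equation}
As $\|Y_i-\hat m\|\le2M$, acceptance implies $\hat\lambda_1\le v_n$.

\item \textbf{Bound the volume of concentrated samples}

Let $y_i\in\R^d$ be the projections in (ii), with mean $\bar y$. Acceptance implies
\[
q:=\sum_i\|y_i-\bar y\|^2\le ndv_n .
\]
As a quadratic form in $(y_i-y_1)_{i\ge2}$, $q$ has matrix $(I_{n-1}-\one\one^\top/n)\otimes I_d$, whose determinant is $n^{-d}$. Conditioning on $y_1$ gives
\[
\beta_n(P)\le\rho^{n-1}\int e^{nd/2-q/(2v_n)}\,dy_2\cdots dy_n
=\rho^{n-1}e^{nd/2}n^{d/2}(2\pi v_n)^{d(n-1)/2}.
\]
This proves (ii).

\item \textbf{Extract an inscribed ellipsoid}

Let $P$ be regular of dimension $d$ and work in $\R^d$. Take $n$ large enough for $1$ and $d$ to be active, and put $A_n=r_d\hat\Sigma^{1/2}$. Almost surely $\hat\Sigma$ has rank $d$. By \eqref{svd}, $Y_i=\hat m+\hat\Sigma^{1/2}UZ_i$ for an orthogonal matrix $U$.

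If all cells are occupied, each point of $r_d\Ball$ is within $\sqrt d$ of a score. So almost every accepted sample lies in the set $E_n\subset\Omega^n$ defined by
\[
\hat\lambda_1\le v_n,\qquad \mathrm{dist}(y,\Omega)\le\sqrt{dv_n}\quad\text{for all }y\in\hat m+A_n\Ball .
\]
On $E_n$ we have $\|A_n^2\|_{\mathrm{op}}\le r_d^2v_n\le5M^2$ for large $n$. We claim that
\begin{equation}\label{ellipsoid}
\limsup_{n\to\infty}\ \sup_{E_n}\ \Big(\prod_ip(y_i)\Big)^{1/n}\det A_n\le\Lambda(P).
\end{equation}
By compactness it suffices to consider a sequence of samples along which $\hat m\to a$ and $A_n\to A$. Then $a+A\Ball\subset\Omega$, since $\Omega$ is closed. If $\det A=0$, the expression tends to $0$ because $p$ is bounded. Otherwise $a$ is interior to $\Omega$, so $p$ is continuous at $a$. Since $\tr\hat\Sigma\to0$, $\hat P$ converges weakly to $\delta_a$. Hence $(\prod_ip(y_i))^{1/n}\le\hat Pp\to p(a)$, which proves \eqref{ellipsoid}.

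\item \textbf{Dominate the likelihood by finitely many Gaussian ones}

Fix $\epsilon>0$. For $\delta>0$, take a finite $\delta/2$-net, in operator norm, of the positive semidefinite matrices of norm at most $5M^2$. Add $(\delta/2)I$ to each element and call the resulting set $\mathcal C$. Let $\mathcal A$ be a $1/n$-net of the convex hull of $\Omega$, with $O(n^d)$ points.

For each sample in $E_n$ there are $a\in\mathcal A$ and $C\in\mathcal C$ with
\[
\|\hat m-a\|\le1/n,\qquad A_n^2\preceq C\preceq A_n^2+\delta I .
\]
The density $p$ is bounded and $\det^{1/2}$ is uniformly continuous on bounded sets. By \eqref{ellipsoid}, we can therefore fix $\delta$ so that, for large $n$ and uniformly on $E_n$,
\[
\Big(\prod_ip(y_i)\Big)^{1/n}(\det C)^{1/2}\le\Lambda(P)+\epsilon .
\]
Let $g_{a,C}$ be the density of $\cN(a,C/r_d^2)$. The exponent of $\prod_ig_{a,C}(y_i)$ is
\[
-\frac n2\tr(C^{-1}A_n^2)-\frac{nr_d^2}2\|C^{-1/2}(\hat m-a)\|^2\ge-\frac{nd}2-\frac{r_d^2}{\delta n}.
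\]
Consequently, on $E_n$ and for large $n$,
\[
\prod_ip(y_i)\le2\Big\{(\Lambda(P)+\epsilon)\Big(\frac{2\pi e}{r_d^2}\Big)^{d/2}\Big\}^n\sum_{a\in\mathcal A,\,C\in\mathcal C}\ \prod_ig_{a,C}(y_i).
\]
The sum has integral $O(n^d)$. Since $r_d^2\sim2\log n$ and $\epsilon$ is arbitrary, this gives the upper bound on $\beta_n(P)$ in (iii).

\item \textbf{Fit a Gaussian sample inside the support}

Fix $\theta\in(0,1)$ and an ellipsoid $a+A\Ball\subset\Omega$ with $A$ positive definite. Let $G\in\cP$ be the law of
\[
Y_i=a+\frac{\theta^2A\xi_i}{\sqrt{2\log n}},\qquad\xi_i\sim\cN(0,I_d),
\]
and let $g$ be its density. With probability tending to $1$, $\max_i\|\xi_i\|\le\sqrt{2\log n}/\theta$. All the $Y_i$ then lie in $a+\theta A\Ball$, where $\log p$ is bounded and continuous. Hence $\hat P\log p\to\log p(a)$ in probability. Also $n^{-1}\sum_i\|\xi_i\|^2\to d$. Thus, under $G^n$,
\[
\frac1n\sum_i\log\frac{p(Y_i)}{g(Y_i)}=\log\big(\theta^{2d}p(a)\det A\big)+\frac d2\log\frac{\pi e}{\log n}+o_{\Prb}(1).
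\]
Lemma~\ref{lem.change} with $h=p/g$ yields
\[
\liminf_{n\to\infty}\ \beta_n^*(P)^{1/n}\Big(\frac{\log n}{\pi e}\Big)^{d/2}\ge\theta^{2d}p(a)\det A .
\]
Let $\theta\uparrow1$ and take the supremum over ellipsoids. As $\beta_n^*\le\beta_n$, part (iii) follows.\qed
\end{enumerate}

\subsection{Main proof for arbitrary data}\label{app.general}

\begin{enumerate}
\item \textbf{Condition on a small statistic}

Acceptance implies the event $E=\{\sqrt n\hat\Delta\le c\}$. On $E$ we have $\Delta(\hat P,\cP)\le c/\sqrt n$, because $\hat G\in\cP$. We may assume $P^n(E)>0$. Apply Lemma~\ref{lem.entropy} to $W=P^n(\cdot\mid E)$ and $\Psi=\phi$. It gives
\[
-\frac1n\log P^n(E)\ge\E_W\KL{\bar Q}P,\qquad \E_W\Delta(\bar Q,\cP)\le\frac{c+1}{\sqrt n}=\epsilon_n .
\]
So for every $s\ge0$,
\[
-\frac1n\log\beta_n(P)\ge\E_W\big[\KL{\bar Q}P+s(\Delta(\bar Q,\cP)-\epsilon_n)\big].
\]
Bounding the bracket by its infimum over laws, and optimizing in $s$, proves the first bound of (i).

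Now take $s=t/(\sigma_P^2+\sqrt2\,t/3)$. If $\|f\|_\kappa\le1$, then $|f-Pf|\le\sqrt2$, and Bernstein's bound \cite{BLM} gives
\[
\log Pe^{s(f-Pf)}\le\frac{\sigma_P^2s^2}{2(1-\sqrt2s/3)}=\frac{st}2 .
\]
If $\sigma_P=0$ the left side is zero, and the bound $st/2$ still holds. Hence $\KL QP\ge s\Delta(Q,P)-st/2$ for every $Q$. Since $\Delta(Q,P)+\Delta(Q,\cP)-\epsilon_n\ge t$, we get $D_{\epsilon_n}(P)\ge st/2$. This is \eqref{bernstein}.

\item \textbf{Identify the limiting exponent}

As $\epsilon\downarrow0$, $D_\epsilon(P)$ increases to
\[
D'=\sup_{s\ge0}\inf_Q\{\KL QP+s\Delta(Q,\cP)\}\le D(P),
\]
and $D'>0$ by Step 1. Suppose $D'<\infty$, and choose laws $Q_j$ with
\[
\KL{Q_j}P+j\Delta(Q_j,\cP)\le D'+1/j .
\]
A subsequence converges weakly to a law $G_*$ with $\KL{G_*}P\le D'$ and $\Delta(G_*,\cP)=0$. Lemma~\ref{lem.closed} gives $G_*\in\cP$. Thus $D'=D(P)$ in all cases, and a finite $D(P)$ is attained at $G_*$.

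By Step 1, $\liminf_n-n^{-1}\log\beta_n(P)\ge D(P)$. If $D(P)<\infty$, take $h=(dG_*/dP)^{-1}$ where this density is positive, and $h=0$ elsewhere. The law of large numbers and Lemma~\ref{lem.change} give
\[
\beta_n^*(P)\ge(1-\alpha-o(1))\,e^{-n(D(P)+\delta)}\qquad\text{for every }\delta>0 .
\]
This proves (ii).

\item \textbf{Bound the second-order term from below}

In (iii), $D(P)\le\KL{G_0}P<\infty$, so $G_*$ exists and $G_*\ll G_0$. By the Feldman--H\'ajek theorem \cite[Section 6.4]{Bog}, these two Gaussian laws are equivalent and their log-likelihood ratio is square integrable under each of them. As $f$ is bounded, $V=\Var_{G_*}\log(dP/dG_*)$ is finite. It is positive, since otherwise $P=G_*$.

Choose $z>0$ with $\Prb(\cN(0,1)\ge z)>\alpha$. The central limit theorem and Lemma~\ref{lem.change}, with $t=-nD(P)+z\sqrt{nV}$, give the lower bound of (iii).

\item \textbf{Bound the second-order term from above}

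On $E$ we have $\hat Pf\le\hat Gf+c\|f\|_\kappa/\sqrt n$. Hence
\[
\beta_n(P)\le e^{c\|f\|_\kappa\sqrt n}J,\qquad J=\E_{G_0^n}\,e^{n(\hat Gf-a)} .
\]
For known parameters $J=e^{-nD(P)}$, and we are done.

For unknown parameters, apply Lemma~\ref{lem.entropy} with reference law $G_0$ to
\[
dW=J^{-1}e^{n(\hat Gf-a)}\,dG_0^n .
\]
This density is bounded, so $\bar Q$ has a finite second moment almost surely. Let $\bar G=\cN(\bar m,\bar\Sigma)$ have the same mean and covariance as $\bar Q$. Then $\KL{\bar G}{G_0}\le\KL{\bar Q}{G_0}$. Indeed, in finite dimension $\bar Q\ll G_0$ forces $\bar G$ and $G_0$ to have the same affine support. There $\log(d\bar G/dG_0)$ is quadratic, so $\KL{\bar Q}{G_0}=\KL{\bar Q}{\bar G}+\KL{\bar G}{G_0}$. The general inequality follows by taking the supremum over the projections $\pi_p$. Therefore
\begin{align*}
\log J&=n\E_W(\hat Gf-a)-\KL W{G_0^n}\\
&\le n\E_W\big[\hat Gf-\bar Gf-\KL{\bar G}P\big]
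\le-nD(P)+n\|f\|_\kappa\,\E_W\Delta(\hat G,\bar G).
\end{align*}
It remains to prove that $\E_W\Delta(\hat G,\bar G)=O(n^{-1/2})$.

\item \textbf{Control the estimated parameters under $W$}

Let $S=n^{-1}\sum_i\|Y_i\|^2=\|\hat m\|^2+\tr\hat\Sigma$. Choose $s>0$ with $b:=\log G_0e^{s\|\cdot\|^2}<\infty$. Since $dW/dG_0^n\le e^{2n\|f\|_\kappa}$,
\[
W(S>t)\le\exp\{n(2\|f\|_\kappa+b-st)\}.
\]
Thus $\E_WS^2$ is bounded in $n$. Let $O$ be uniform on $\cO$. Applying \eqref{sphere} to each coordinate, and then Minkowski's inequality, gives $\E_O\|(OY)_i-\hat m\|^4\le3(\tr\hat\Sigma)^2$. The law $W$ is invariant under $\cO$, so
\[
\E_W\|Y_i\|^4\le24\,\E_WS^2=O(1).
\]
Take $\Psi(y)=(y,y^{\otimes2},\|y\|^2)$, with the Hilbert--Schmidt norm on the second component. By Lemma~\ref{lem.entropy}, $T=\|\hat P\Psi-\bar Q\Psi\|$ satisfies $\E_WT^2=O(1/n)$.

The characteristic functions of $\hat G$ and $\bar G$ differ at $w$ by at most $|\ip w{\hat m-\bar m}|+\frac12|\ip{(\hat\Sigma-\bar\Sigma)w}w|$. Use \eqref{fourier} after projecting by $\pi_p$, and let $p\to\infty$. This gives
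\begin{align*}
\Delta(\hat G,\bar G)&\le\|\hat m-\bar m\|+|\tr(\hat\Sigma-\bar\Sigma)|+\|\hat\Sigma-\bar\Sigma\|_{\mathrm{HS}}\\
&\le3T\,(1+\|\hat m\|+\|\bar m\|).
\end{align*}
Both $\E_W\|\hat m\|^2$ and $\E_W\|\bar m\|^2$ are at most $\E_WS$. The Cauchy--Schwarz inequality completes the proof of (iii).\qed
\end{enumerate}

\subsection{Auxiliary results}

The first lemma is the usual change of measure behind Stein's lemma.

\begin{lemma}\label{lem.change}
Let $G\in\cP$ and $h\ge0$ satisfy $h\,dG\le dP$. For every $t\in\R$,
\[
\beta_n^*(P)\ge e^t\Big\{G^n\Big(\sum_i\log h(Y_i)\ge t\Big)-\alpha\Big\}.
\]
\end{lemma}

\begin{proof}
Let $F$ be the event in the statement. Let $\psi$ be the acceptance probability, given the data, of a test of level $\alpha$. Then $P^n\psi\ge e^tG^n(\psi\one_F)\ge e^t(G^n(F)-\alpha)$.
\end{proof}

The next lemma is a quantitative form of the argument used by Dupuis and Ellis \cite{DE} to prove Sanov's theorem. It replaces Csisz\'ar's bound for convex sets \cite{Csi}, which does not apply because the Gaussian family is not convex.

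\begin{lemma}\label{lem.entropy}
Let $W$ be a law on $\cH^n$. Let $Q_i$ be the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$ under $W$, and put $\bar Q=n^{-1}\sum_iQ_i$. For every law $P$ and every measurable map $\Psi$ into a separable Hilbert space with $\E_W\|\Psi(Y_i)\|^2<\infty$ for all $i$,
\[
n\,\E_W\KL{\bar Q}P\le\KL W{P^n},\qquad
\E_W\|\hat P\Psi-\bar Q\Psi\|^2\le\frac1{n^2}\sum_i\E_W\|\Psi(Y_i)\|^2 .
\]
\end{lemma}

\begin{proof}
The chain rule reads $\KL W{P^n}=\sum_i\E_W\KL{Q_i}P$, and convexity gives the first inequality. The variables $\Psi(Y_i)-Q_i\Psi$ are martingale differences, hence orthogonal. Their second moments are at most $\E_W\|\Psi(Y_i)\|^2$, which gives the second inequality.
\end{proof}

\begin{lemma}\label{lem.closed}
If $Q$ is a law on $\cH$ and $\Delta(Q,\cP)=0$, then $Q\in\cP$.
\end{lemma}

\begin{proof}
Take $G_j\in\cP$ with $\Delta(G_j,Q)\to0$. The kernel $\kappa$ has the feature map $x\mapsto e^{-\|x\|^2/2}(x^{\otimes l}/\sqrt{l!})_{l\ge0}$. So $e^{-\|x\|^2/2}\ip wx^l$ belongs to $H(\kappa)$, with norm at most $\|w\|^l\sqrt{l!}$. By summing power series, the real and imaginary parts of $e^{-\|x\|^2/2+i\ip wx}$ also belong to $H(\kappa)$. L\'evy's theorem then shows that the image of $e^{-\|x\|^2/2}dG_j$ under $\pi_p$ converges weakly to that of $e^{-\|x\|^2/2}dQ$.

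Let $g:\cH\to[0,1]$ be continuous and depend only on $\pi_qx$. For $p\ge q$, integrate the nonnegative continuous function $g(x)e^{\|\pi_px\|^2/2}$ of $\pi_px$ against these measures. We get
\[
\liminf_jG_jg\ge\liminf_j\int g\,e^{-\|x-\pi_px\|^2/2}dG_j\ge\int g\,e^{-\|x-\pi_px\|^2/2}dQ .
\]
Let $p\to\infty$, and repeat the argument with $1-g$. This gives $G_jg\to Qg$. Weak limits of Gaussian laws on $\R^q$ are Gaussian, so every projection of $Q$ by $\pi_q$ is Gaussian, and hence so is $Q$. For known parameters, all these projections agree with those of $P_0$, so $Q=P_0$.
\end{proof}

\begin{lemma}\label{lem.null}
Under every $G\in\cP$ and for every $x>0$, $\Prb(\sqrt n\,\hat\Delta>3+2\sqrt x)\le e^{-x}$.
\end{lemma}

\begin{proof}
Put $V(Y)=\Delta(\hat P,G)$. Then $\E V^2\le1/n$, and changing one observation changes $V$ by at most $\sqrt2/n$. The bounded differences inequality \cite{BLM} gives
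\begin{equation}\label{mgf}
\E e^{sV}\le\exp\Big(\frac s{\sqrt n}+\frac{s^2}{4n}\Big),\qquad s\ge0 .
\end{equation}
Chernoff's bound then settles the case of known parameters.

For unknown parameters, fix $Y$ and let $O$ be uniform on $\cO$. Each row of $O$ has the law of $\one/n+\sqrt{1-1/n}\,\theta$, with $\theta$ uniform on the unit sphere of $\one^\perp$. So the $(OY)_i$ have a common law $\tilde G$. With $N=n-1$,
\begin{equation}\label{sphere}
\ip w{(OY)_i-\hat m}\ \overset{d}{=}\ \ip{\hat\Sigma w}w^{1/2}X,
\end{equation}
where $X$ is one coordinate of a uniform point on the sphere of radius $\sqrt N$ in $\R^N$. We have $\E X^2=1$ and $\E X^4=3N/(N+2)\le3$.

It is classical that $X$ is within $O(1/N)$ of a Gaussian variable \cite{DF}; here is an explicit bound. The density of $X$ is proportional to $(N-y^2)_+^{(N-3)/2}$. Integration by parts shows that $\chi(t)=\E\cos(tX)$ satisfies
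\[
\chi'(t)+t\chi(t)=\frac t{N-1}\E\big[(X^2-1)\cos(tX)\big].
\]
The right side is at most $\sqrt2|t|/(N-1)$ in absolute value. Multiplying by $e^{t^2/2}$ and integrating gives $|\chi(t)-e^{-t^2/2}|\le\sqrt2/(N-1)$. By \eqref{fourier} on the span of the sample, and since $n\ge6$,
\[
\Delta(\tilde G,\hat G)\le\frac{\sqrt2}{n-2}\le\frac1{\sqrt n}.
\]
The law $\tilde G$ is the average over $O$ of the empirical measure of $OY$. Hence $\Delta(\tilde G,G)\le V':=\E_OV(OY)$, and
\[
\hat\Delta\le V+V'+1/\sqrt n .
\]
As $OY$ has the law of $Y$, Jensen's inequality and \eqref{mgf} give
\[
\E e^{s(V+V')}\le\E e^{2sV}\le\exp\Big(\frac{2s}{\sqrt n}+\frac{s^2}n\Big).
\]
Chernoff's bound with $s=\sqrt{nx}$ completes the proof.
\end{proof}

\begin{lemma}\label{lem.cells}
In an active dimension $d$ there are at most $n$ cells. Under every $G\in\cP$, the probability that one of them contains no score is at most $2\eta8^{-d}$.
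\end{lemma}

\begin{proof}
Write $x=x_d$, so that $x\ge\max(2d,3,\log n)$. Call $z+[1/4,3/4]^d$ the core of the cell $z+[0,1)^d$. Points of a cell have norm at most $r_d+\sqrt d\le\sqrt{2x}$. Each core therefore has standard Gaussian measure at least
\[
2^{-d}(2\pi)^{-d/2}e^{-(r_d+\sqrt d)^2/2}\ge x/n .
\]
The cores are disjoint, so there are at most $n$ cells. Let $\xi_1,\dots,\xi_n$ be independent with law $\cN(0,I_d)$. They miss some core with probability at most $ne^{-x}=\eta8^{-d}$. This settles the case of known parameters.

For unknown parameters, the law of $K_c$ is invariant under conjugation by $\cO$. So $(u_1,\dots,u_d)$ is a uniform orthonormal frame in $\one^\perp$. By the same invariance, we may represent the scores as $Z_i=S^{-1/2}(\xi_i-\bar\xi)$, where $\bar\xi$ and $S$ are the empirical mean and covariance of the $\xi_i$.

The eigenvalues of $\sqrt n\,S^{1/2}$ are distributed as the singular values of a standard Gaussian $(n-1)\times d$ matrix. All of these lie within $\sqrt d+t$ of $\sqrt{n-1}$, except with probability at most $2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. By Gaussian concentration, $\sqrt n\|\bar\xi\|\le\sqrt d+t$ except with probability at most $e^{-t^2/2}$. Take $t=\sqrt{2x}$. Outside an event of probability at most $3e^{-x}\le\eta8^{-d}$,
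\[
\max\big(\|S^{1/2}-I\|_{\mathrm{op}},\|\bar\xi\|\big)\le\frac{1+\sqrt d+\sqrt{2x}}{\sqrt n}\le\gamma:=3\sqrt{\frac xn}\le\frac1{10}.
\]
The identity $\xi_i=\bar\xi+S^{1/2}Z_i$ then gives $\|Z_i-\xi_i\|\le\gamma(1+\|Z_i\|)$. For every $\xi_i$ in a core, it follows that
\[
\|Z_i-\xi_i\|\le\frac{\gamma(1+\|\xi_i\|)}{1-\gamma}\le\frac{20\,x}{3\sqrt n}\le\frac29<\frac14 .
\]
So $Z_i$ lies in the corresponding cell. Adding the two failure probabilities proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CO} I.~A. Canay and T.~Otsu. Hodges--Lehmann optimality for testing moment conditions. \emph{J. Econometrics}, 171, 2012.

\bibitem{Csi} I.~Csisz\'ar. Sanov property, generalized I-projection and a conditional limit theorem. \emph{Ann. Probab.}, 12, 1984.

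\bibitem{Dav} F.~N. David. Two combinatorial tests of whether a sample has come from a given population. \emph{Biometrika}, 37, 1950.

\bibitem{DHP} H.~A. David, H.~O. Hartley and E.~S. Pearson. The distribution of the ratio, in a single normal sample, of range to standard deviation. \emph{Biometrika}, 41, 1954.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

\bibitem{DF} P.~Diaconis and D.~Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23, 1987.

\bibitem{DE} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{Gre} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13, 2012.

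\bibitem{HJ} N.~Henze and M.~D. Jim\'enez-Gamero. A test for Gaussianity in Hilbert spaces via the empirical characteristic functional. arXiv:1910.10924, 2019.

\bibitem{Hoe} W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36, 1965.

\bibitem{KC14} J.~Kellner and A.~Celisse. New normality test in high dimension with kernel methods. arXiv:1404.3188, 2014.

\bibitem{KC19} J.~Kellner and A.~Celisse. A one-sample test for normality with kernel methods. \emph{Bernoulli}, 25, 2019. Numbering as in arXiv:1507.02904.

\bibitem{Lan} \O.~Langsrud. Rotation tests. \emph{Stat. Comput.}, 15, 2005.

\bibitem{LGK} J.~L\"auter, E.~Glimm and S.~Kropf. Multivariate tests based on left-spherically distributed linear scores. \emph{Ann. Statist.}, 26, 1998.

\bibitem{MN} N.~Makigusa and K.~Naito. Asymptotics and practical aspects of testing normality with kernel methods. arXiv:1902.03241, 2019.

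\bibitem{Zhu} S.~Zhu, B.~Chen, Z.~Chen and P.~Yang. Asymptotically optimal one- and two-sample testing with kernels. \emph{IEEE Trans. Inform. Theory}, 67, 2021. arXiv:1908.10037.

\end{thebibliography}

\end{document}
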